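# Free Material Optimization for Thin Elliptic Shells with a Free Edge: the Concentrated Load Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the thin limit of the single load Free Material Optimization problem for Naghdi shells that have a smooth midsurface of positive Gaussian curvature and a partly clamped, partly free boundary. The load is not tangential and concentrates at an interior point. The pointwise bound on the material density grows faster than $\log(1/t)$, where $t$ is the thickness.

For simply connected midsurfaces and all but finitely many load points, the rescaled compliance $\Gamma$-converges to the exponential of a relative entropy. Hence the optimal material moves to the boundary, where it is distributed according to harmonic measure in the conformal structure of the second fundamental form. The limit is the same for free, fibre-reinforced and isotropic materials. We also obtain the asymptotics of the minimal compliance, including the constant. For annular midsurfaces with one clamped and one free edge we prove that the optimal material distributions have no limit.

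**Keywords:** Free Material Optimization, Sensitive Shells, Harmonic Measure, $\Gamma$-Convergence, Generalized Analytic Functions.

## 1 Introduction

Free Material Optimization (FMO) looks for the stiffest structure when the whole elasticity tensor may vary from point to point [4]. It was applied to plates in [3] and to Naghdi shells by Gaile [13], see also [14]. The work on shells proves that an optimal design exists and computes it for a given thickness. Three questions remain for the designer of a thin-walled structure. Where does the material go? How stiff can the shell be made? Is a density computed with freely chosen tensors still right for materials that can be manufactured?

The reduction of material design to problems with pointwise strain constraints is developed in [7, 6], and thin limits for plates are derived in [8]. Optimal layouts have been studied in the membrane theory of shells [16] and in nonlinear bending theory [15]. None of these results describes a thin elliptic shell with a clamped and a free edge. Such a shell admits no pure bending, and its membrane problem is ill posed. It is called *sensitive*. For a fixed material it develops oscillations with wave number of order $\log(1/t)$ [17], and the ratio of membrane to bending energy can fluctuate with $t$ [2]. For general geometry, [11] gives abstract convergence results and a heuristic description of the solution. We know of no earlier asymptotic result on the optimal design of sensitive shells.

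We answer the three questions for smooth, simply connected sensitive shells. The load is a non-tangential force concentrating at an interior point $z_0$, finitely many points being excluded, and the density bound grows faster than $\log(1/t)$. Regard the second fundamental form as a metric, and let $\omega$ be the harmonic measure seen from $z_0$. Let $h_0$ be the harmonic measure of the free edge. We show that the best compliance attainable with limiting material distribution $\mu$ is asymptotic to

$$\text{const}\cdot (t\log^2t)^{-2h_0}\,\exp\Big(-\int\log\frac{d\mu}{d\omega}\,d\omega\Big).$$

The constant is given by two cell problems, and it is the only place where the class of materials enters. The optimal distribution is therefore a multiple of $\omega$ for every class considered. For an annular shell with one clamped and one free edge, the constant in the minimal compliance is replaced by a periodic function of $\log(t\log^2t)$, and the optimal distributions do not converge.

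The power of $t$ is the one suggested by the classical two-constants theorem. The design, however, is visible only in the leading constant, so we need upper and lower bounds that agree exactly. We use Vekua's description of infinitesimal bendings [18], exponential solutions of the kind used by Bukhgeim [9], and two-scale convergence [1]. The extremal problems that appear in the limit are those of Szegő and Widom [19].

**Table of frequently used symbols**

| Symbol | Description | Place of definition |
|---|---|---|
| $\Sigma_0,\Sigma_1$ | clamped and free boundary | Sect. 2 |
| $\gamma,\chi,\zeta$ | membrane, bending and shear strain | (1) |
| $v,w$ | complex tangential and normal displacement | Sect. 2 |
| $\omega,h,H$ | harmonic measure and associated functions | Sect. 2 |
| $\varepsilon$ | $t/\sqrt{12}$ | Sect. 3 |
| $\mu_t$ | material distribution | Sect. 3 |
| $k_\vartheta,\Lambda$ | boundary weight and extremal value | (12), (13) |
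| $c_t$ | compliance scale | (15) |
| $\lambda,\vartheta$ | frequency and balance parameter | (16) |

## 2 Naghdi's Shell Model

The midsurface $S\subset\mathbb R^3$ is a compact $C^\infty$ surface with $C^\infty$ boundary and Gaussian curvature $K>0$. The normal $n$ is chosen so that the second fundamental form $b$ is positive definite. The shell is clamped on $\Sigma_0$ and free on $\Sigma_1$. We consider two cases.

- **(D)** $S$ is a disc. The sets $\Sigma_0,\Sigma_1$ are non-empty and consist of finitely many alternating open arcs. The rest of $\partial S$ is the set $E$ of their endpoints.
- **(A)** $S$ is an annulus, $\Sigma_0,\Sigma_1$ are its boundary curves, and $E=\emptyset$.

Let $\mathcal U$ be the space of $H^1$ pairs $(u,\theta)$ that vanish on $\Sigma_0$, where $u:S\to\mathbb R^3$ and $\theta$ is tangential. For a parametrization $\Phi$, the strains of [13] can be written as

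$$\gamma_{\alpha\beta}=\operatorname{sym}(\partial_\alpha\Phi\cdot\partial_\beta u),\qquad \zeta_\alpha=\tfrac12(\theta_\alpha+n\cdot\partial_\alpha u),\qquad \chi_{\alpha\beta}=-\dot b_{\alpha\beta}+\zeta_{\alpha|\beta}+\zeta_{\beta|\alpha}.\tag{1}$$

Here $\dot b_{\alpha\beta}=n\cdot(\partial_{\alpha\beta}u-\Gamma^\sigma_{\alpha\beta}\partial_\sigma u)$ is the variation of $b$. We write $\lesssim$ for inequalities up to constants independent of $t$. On $\mathcal U$ one has Korn's inequality [5]

$$\|(u,\theta)\|_{H^1}\lesssim\|\gamma\|_{L^2}+\|\chi\|_{L^2}+\|\zeta\|_{L^2}.\tag{2}$$

By uniformization we identify $S$ with a closed plane domain $\overline\Omega$ on which $b=\beta|dz|^2$. In case (D), $\Omega$ is the unit disc and the load point is $z_0=0$. In case (A), $\Omega=\{e^{-L}<|z|<1\}$, the outer circle is $\Sigma_0$, and $z_0>0$. We write $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$, and take tensor components with respect to these vectors.

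Codazzi's equation gives $\Gamma^{\bar z}_{\bar z\bar z}-\Gamma^z_{z\bar z}=\bar\partial\log\beta$. The sum of the two symbols is $\bar\partial\log(\beta/\sqrt K)$, because $\beta/\sqrt K$ is the area element. Hence

$$\Gamma^{\bar z}_{\bar z\bar z}=\bar\partial\log p,\qquad \Gamma^z_{z\bar z}=-\bar\partial\log K^{1/4},\qquad p:=\beta K^{-1/4}.$$

Put $v=u\cdot\bar\partial\Phi/p$, $w=u\cdot n$ and $B=-\Gamma^z_{\bar z\bar z}$. Then, with a smooth coefficient $a_0$,

$$\bar\partial v+B\bar v=\gamma_{\bar z\bar z}/p,\qquad w=2K^{-1/4}\operatorname{Re}\partial v+\operatorname{Re}(a_0v)-2\gamma_{z\bar z}/\beta.\tag{3}$$

Thus $u$ may be specified by prescribing $v$ and $\gamma_{z\bar z}$.

Let $\mathcal D_l$ denote any real-linear differential operator of order at most $l$ with smooth coefficients, and put $\Psi=K^{1/4}\dot b_{zz}$. The linearized Gauss and Codazzi equations are

$$\beta\dot b_{z\bar z}=\partial^2\gamma_{\bar z\bar z}+\bar\partial^2\gamma_{zz}-2\partial\bar\partial\gamma_{z\bar z}+\mathcal D_1\gamma,\qquad \bar\partial\Psi-\bar B\bar\Psi=K^{1/4}\partial\dot b_{z\bar z}+\mathcal D_0\dot b_{z\bar z}+\mathcal D_1\gamma .$$

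For $X=-K^{1/4}\chi_{zz}$ they imply

$$\chi_{z\bar z}=\mathcal D_2(\gamma,\zeta),\qquad \bar\partial X-\bar B\bar X=\mathcal R:=p^{-1}\partial^3\gamma_{\bar z\bar z}+\bar\partial\mathcal D_2\gamma+\mathcal D_2(\gamma,\zeta).\tag{4}$$

Smooth fields vanishing near $\overline\Sigma_0$ are dense in $\mathcal U$. So (4) holds on $\mathcal U$ in weak form, without boundary terms, for all test functions that are $C^3(\overline\Omega)$-limits of functions vanishing near $\overline\Sigma_1$.

We have $\dot b_{\alpha\beta}=\partial_{\alpha\beta}w+\mathcal D_1(v,w)$. If $\gamma=0$, then $\partial\bar v=-\bar Bv$, and we obtain

$$\dot b_{z\bar z}=0,\qquad\bar\partial\Psi=\bar B\bar\Psi,\qquad\Psi=\partial^3v+\mathcal D_2v.\tag{5}$$

We use two facts from [18, Chapter III].

- **(V1)** If $f\in H^1_{\rm loc}(\Omega)$ and $|\bar\partial f|\le|B||f|$, then $f=e^{g}f_0$ with $f_0$ holomorphic and $\|g\|_{W^{1,4}(\Omega)}\lesssim1$.
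- **(V2)** For $g\in L^2(\Omega)$, the equation $\bar\partial v+B\bar v=g$ has a solution with $\|v\|_{H^1}\lesssim\|g\|_{L^2}$.

Finally, let $\omega$ be the harmonic measure of $\Omega$ at $z_0$. Let $h$ be the bounded harmonic function equal to $0$ on $\Sigma_0$ and to $1$ on $\Sigma_1$, and put $h_0=h(z_0)=\omega(\Sigma_1)$. Let $H$ be holomorphic with $\operatorname{Re}H=h$ and $H(z_0)=h_0$.

In case (D), $H'=\frac i\pi\sum_{z'\in E}\pm(z-z')^{-1}$, and $H$ extends to the plane slit along the outward radial rays from $E$. In case (A), $H=-L^{-1}\log z$, and $e^{\lambda H}$ is single-valued for $\lambda\in L\mathbb Z$. With $\nu$ the outer unit normal, Hopf's lemma and Harnack's inequality give

$$\nu H'=-|H'|\ne0\text{ on }\Sigma_0,\qquad\nu H'=|H'|\neq0\text{ on }\Sigma_1,\qquad\min(h,1-h)\gtrsim\operatorname{dist}(\cdot,\partial\Omega).\tag{6}$$

In particular, $e^{-\lambda h}$ and $e^{-\lambda(1-h)}$ have integrals $O(1/\lambda)$ over $\Omega$.

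## 3 The Single Load Problem

As in [13], a material is a pair $(C,D)$ of positive semidefinite tensors, where $C$ acts on membrane and bending strains and $D$ on shear strains. Traces and inner products refer to orthonormal frames. We fix a closed convex cone $\mathcal K$ of materials that is invariant under changes of frame and contains a positive definite pair. FMO is the case in which $\mathcal K$ contains all materials. Other choices are fibre materials, where $C$ is a sum of fourth powers of vectors, or the multiples of one isotropic material.

A *design* is a measurable field $(C,D)$ with values in $\mathcal K$ whose density $m=t(\operatorname{tr}C+\frac12\operatorname{tr}D)$ satisfies $m\le\rho_t^+$. Its *material distribution* is $\mu_t=m\,dS$. With $\varepsilon=t/\sqrt{12}$, its compliance is

$$\operatorname{comp}_t=\sup_{(u,\theta)\in\mathcal U}\ \ell_t(u)-\frac t2\int_S\big(\gamma\cdot C\gamma+\varepsilon^2\chi\cdot C\chi+\zeta\cdot D\zeta\big)\,dS.\tag{7}$$

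The problem of [13] is to minimize (7) subject to $\mu_t(S)\le V$, for a fixed $V>0$.

The load is $\ell_t(u)=\int\varphi_t\,F\cdot u\,dS$, where $F\in\mathbb R^3$ and $\varphi_t$ is a probability density supported within distance $o(1/|\log t|)$ of $z_0$. **We assume throughout** that

$$F\cdot n(z_0)\ne0,\qquad H'(z_0)\neq0,\qquad\|\varphi_t\|_{L^2}\lesssim t^{-h_1}\text{ for some }h_1<h_0,\qquad\rho_t^+/|\log t|\to\infty.\tag{8}$$

For example, the force may be spread uniformly over a disc of radius $|\log t|^{-2}$. The second condition excludes at most finitely many load points. It excludes none in case (A) or if $\Sigma_0$ is a single arc.

For a strain $e=(\gamma,\varepsilon\chi,\zeta)$ define the norm

$$|e|^2=\max\big\{\gamma\cdot C\gamma+\varepsilon^2\chi\cdot C\chi+\zeta\cdot D\zeta:\ (C,D)\in\mathcal K,\ \operatorname{tr}C+\tfrac12\operatorname{tr}D=1\big\},\tag{9}$$

and put $\|\gamma\|=|(\gamma,0,0)|$. Then $\max(\|\gamma\|,\|\varepsilon\chi\|)\le|e|$, and $|e|\le\|\gamma\|+\|\varepsilon\chi\|$ if $\zeta=0$. At each boundary point we obtain two centrally symmetric convex bodies in $\mathbb C$:

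$$P_0=\{\gamma_{\bar z\bar z}/\beta:\ \|\gamma\|\le1\},\qquad P_1=\{\gamma_{zz}/\beta:\ \|\gamma\|\le1,\ \gamma_{z\bar z}=0\}.\tag{10}$$

Write $\xi=y+i\tau$ with $\tau\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and define

$$M_j(g)=\frac1\pi\int_0^\infty\!\!\int_{\mathbb T}g\,e^{-j\xi}\,d\tau\,dy,\qquad\kappa_0(P)=\sup\big\{|M_1(g)|:\ g(y,\tau)\in P\text{ a.e.},\ M_j(g)=0\ \ \forall j\ge2\big\}.\tag{11}$$

Let $\kappa_1(P)$ be the conformal radius of $\operatorname{int}P$ at $0$. Both quantities are monotone in $P$, and $\kappa_i(aP)=|a|\kappa_i(P)$ for $a\in\mathbb C$. For the unit disc, $\kappa_0=2$ and $\kappa_1=1$. Hence $\kappa_i(P_i)$ is positive and continuous along the boundary. For $\vartheta>0$ set

$$k_\vartheta=\frac{\kappa_0(P_0)K^{1/4}}{|H'|}\ \text{ on }\Sigma_0,\qquad k_\vartheta=\frac{\kappa_1(P_1)\beta K^{1/4}}{\vartheta|H'|^3}\ \text{ on }\Sigma_1.\tag{12}$$

Let $Q=\prod_{z'\in E}(z-z')^4$ and $d=\operatorname{dist}(\cdot,E)$, with $Q=d=1$ in case (A). Let $\mathcal A$ consist of the products of $Q$ with functions holomorphic near $\overline\Omega$. In case (A), a polynomial in $z$ will always mean a Laurent polynomial. In both cases, polynomials are dense in $C(\overline\Sigma_0)$ and in $C(\overline\Sigma_1)$. For a positive $W\in C(\overline\Omega)$ define

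$$\Lambda(Wk_\vartheta)=\sup\{|A(z_0)|:\ A\in\mathcal A,\ |A|<Wk_\vartheta\text{ on }\Sigma_0\cup\Sigma_1\}.\tag{13}$$

In case (A), Fejér means show that this equals the maximum over all bounded holomorphic $A$ with $|A|\le Wk_\vartheta$ a.e. on $\partial\Omega$. In case (D),

$$\Lambda(Wk_\vartheta)=\exp\int\log(Wk_\vartheta)\,d\omega.\tag{14}$$

Here "$\le$" is Jensen's inequality. For the converse, note that $\log(Wk_\vartheta/|Q|)$ is integrable, is continuous off $E$, and tends to $+\infty$ at $E$. It can therefore be approximated strictly from below in $L^1$ by real parts of polynomials $g$, and we take $A=Qe^g$.

The compliance will be measured against

$$c_t=\frac{g_0^2}{2}\exp\Big(2\int\log k_1\,d\omega\Big)\,(\varepsilon\log^2\varepsilon)^{-2h_0},\qquad g_0=\big(2|F\cdot n|K^{-1/4}|H'|\big)(z_0).\tag{15}$$

## 4 The Primal Problem

Eliminating the design from (7) leads to maximizing the work of the load under a pointwise strain constraint, as in [13, Section 4]. We solve this problem asymptotically. Let $t\to0$ and $\lambda\to\infty$ along a sequence, with $\lambda\in L\mathbb N$ in case (A), such that

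$$\varepsilon\lambda^2e^\lambda\to\vartheta\in(0,\infty).\tag{16}$$

Then $\lambda/|\log t|\to1$.

**Theorem 1.** *Assume (8) and (16). Let $W\in C(\overline\Omega)$ be positive, and put $Z=g_0\Lambda(Wk_\vartheta)$.*

*(i) There is a sequence $(u,\theta)\in\mathcal U$ with $|e|\le W$ and $\liminf e^{-\lambda h_0}\ell_t(u)\ge Z$.*

*(ii) Suppose that the strains of a sequence $(u,\theta)\in\mathcal U$ split as $e=e'+e''$, with $|e'|\le W$ and $\|e''\|_{L^2}=o(\lambda^{-1/2})$. Then $\limsup e^{-\lambda h_0}|\ell_t(u)|\le Z$.*

We need two lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $j\ne0$ be an integer and $A\in\mathcal A$. Let $a=A$, or let $a=A/(z-z_1)$ with $z_1$ in a fixed compact subset of $\Omega$. For large $\lambda$ there is a function*

$$q=q_j[a]=ae^{j\lambda H}(1+r),\qquad\|r\|_{C(\overline\Omega)}\to0,$$

*that is smooth and solves $\bar\partial q+B\bar q=0$ on $\overline\Omega\setminus E$ away from the pole. Moreover,*

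$$|\nabla^l(q-ae^{j\lambda H})|\le o(1)\,\lambda^ld^{4-l}e^{j\lambda h}\qquad(l\le3).\tag{17}$$

*If there is a pole, (17) holds outside any fixed neighbourhood of the compact set, and all estimates are uniform in $z_1$.*

**Lemma 2.** *Let $\mathcal B\subset\mathbb C\times\mathbb R$ be a centrally symmetric convex body with projection $P\subset\mathbb C$, and let $|\alpha|<\kappa_0(P)$. Then there are smooth functions $Y$ (complex) and $G$ (real) on $[0,\infty)\times\mathbb T$ with the following properties. Both vanish near $y=0$. For large $y$ we have $Y=\alpha e^\xi$ and $G=0$. The pair $(\partial_{\bar\xi}Y,G)$ takes its values in a compact subset of $\operatorname{int}\mathcal B$.*

Fix a smooth function $\eta$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$.

*Proof of Theorem 1 (i).* Fix $A\in\mathcal A$ with $|A|<Wk_\vartheta$ on $\Sigma_0\cup\Sigma_1$. By a diagonal argument it suffices to achieve the limit $g_0|A(z_0)|$. We may assume that $(F\cdot n)H'A\ge0$ at $z_0$.

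*Step 1: the free edge.* For each $s\in\overline\Sigma_1$ we choose a polynomial $T_s(\sigma)=\sigma+O(\sigma^2)$ such that the tensor with components

$$(\cdot)_{zz}=\vartheta K^{-1/4}H'^3A\,T_s(\sigma),\qquad(\cdot)_{z\bar z}=0\tag{18}$$

has norm less than $W$ at $s$ for all $|\sigma|\le1$. If the continuous function $H'^3A$ vanishes at $s$, as it does on $E$, take $T_s=\sigma$. Otherwise we need a polynomial that maps the closed unit disc into $\operatorname{int}(WP_1)$, fixes $0$, and has derivative $\vartheta K^{-1/4}H'^3A/\beta$ there. By (12), this number has modulus less than $W\kappa_1(P_1)$. A Taylor polynomial of a dilated and rotated Riemann map has the required properties.

Each $T_s$ also works near $s$. A partition of unity and convexity of the norm give

$$T(z,\sigma)=\sum_{j=1}^Ja_j(z)\sigma^j,\qquad a_1=1,$$

for which (18) has norm less than $W$ on all of $\overline\Sigma_1$. By density we may take the $a_j$ to be polynomials. The strict bound then holds, with a uniform margin, on a neighbourhood of $\overline\Sigma_1$. Define

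$$v^*=\lambda^{-1}\sum_{j=1}^Jj^{-3}e^{(1-j)\lambda}q_j[Aa_j],\qquad\sigma=e^{\lambda(H-1)}.$$

By (16) and (17),

$$\varepsilon\partial^3v^*=\vartheta H'^3A\,T(z,\sigma)+o(|\sigma|),\qquad\varepsilon\nabla^lv^*=o(|\sigma|)\quad(l\le2).$$

Outside the neighbourhood of $\overline\Sigma_1$, $\sigma\to0$ uniformly. So by (5), the displacement with $v=v^*$ and $\gamma=0$ satisfies $\|\varepsilon\dot b\|\le W$ throughout $\Omega$ for large $\lambda$.

*Step 2: the clamped edge.* For each $s\in\overline\Sigma_0$ we choose $Y_s,G_s$ that vanish near $y=0$ and equal $e^\xi$ and $0$, respectively, for large $y$. We require that the tensor with components

$$(\cdot)_{\bar z\bar z}=p\overline{H'}A\,\partial_{\bar\xi}Y_s,\qquad(\cdot)_{z\bar z}=G_s\tag{19}$$

have norm less than $W$ at $s$, uniformly in $\xi$. If $A(s)=0$, take $Y_s=\eta(y)e^\xi$ and $G_s=0$. Otherwise apply Lemma 2 with $\alpha=A(s)$ to

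$$\mathcal B=\{(\gamma_{\bar z\bar z}/(p\overline{H'}),\gamma_{z\bar z}):\ \|\gamma\|\le W(s)\},$$

and divide $Y$ by $A(s)$. This is possible because the projection of $\mathcal B$ has $\kappa_0=W(s)k_\vartheta(s)$.

Again each choice works near $s$. Combine finitely many of them by a smooth partition of unity on $\overline\Omega$, using $(\eta e^\xi,0)$ away from $\overline\Sigma_0$. This gives $Y(z,\xi)$ and $G(z,\xi)$, and we can arrange that $G=0$ for $z$ near $E$. Choose $R\ge2$ with $Y=e^\xi$ and $G=0$ for $y\ge R$. Define $u$ through (3) by

$$v=\lambda^{-1}A\,Y(z,\lambda H)+\eta(\lambda h)\big(v^*-\lambda^{-1}Ae^{\lambda H}\big),\qquad\gamma_{z\bar z}=G(z,\lambda H),$$

and define $\theta$ by $\zeta=0$. The powers of $d$ in (17) give $v\in C^3(\overline\Omega)$. Both $u$ and $\theta$ vanish near each point of $\Sigma_0$, so $(u,\theta)\in\mathcal U$.

Where $\lambda h\ge R$ we have $v=v^*$ and $\gamma=0$, and Step 1 gives $|e|\le W$. Where $\lambda h\le R$, (17) gives

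$$\bar\partial v+B\bar v=\overline{H'}A\,\partial_{\bar\xi}Y+o(1),\qquad\varepsilon\dot b=O(\varepsilon\lambda^2)=o(1).$$

This region shrinks to $\overline\Sigma_0$. Hence (19) and convexity give $|e|\le W$ there for large $\lambda$.

*Step 3: the work of the load.* On the support of $\varphi_t$ we have $e^{\lambda H}=e^{\lambda h_0}(1+o(1))$. Therefore $v=O(\lambda^{-1}e^{\lambda h_0})$ and

$$w=e^{\lambda h_0}\big(2K^{-1/4}\operatorname{Re}(H'A)(z_0)+o(1)\big).$$

It follows that $e^{-\lambda h_0}\ell_t(u)\to g_0|A(z_0)|$. $\square$

*Proof of Theorem 1 (ii).* It suffices to prove the bound along a subsequence of any given subsequence. Integrals over $\Omega$ are taken with respect to Lebesgue measure.

*Step 1: removal of the membrane strain.* By (V2) and (3) there is a displacement $u_1$ with $\gamma(u_1)=\gamma(u)$ and $\|v_1\|_{H^1}+\|u_1\|_{L^2}\lesssim1$. Assumption (8) gives

$$\ell_t(u_1)=o(e^{\lambda h_0}).\tag{20}$$

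The difference $u_2=u-u_1$ has $\gamma(u_2)=0$, so it is smooth in $\Omega$. Let $v_2$ and $\Psi_2$ be its associated quantities. By (1), $X-\Psi_2$ is bounded in $H^{-2}(\Omega)$.

The trace of $v_2$ is $O(1)$ in $L^2(\Sigma_0)$, and by (2) it is $O(1/\varepsilon)$ in $L^2(\Sigma_1)$. The holomorphic factor of $v_2$ in (V1) lies in $H^1(\Omega)$ and obeys the same bounds. The logarithm of its modulus is at most the Poisson integral of the corresponding boundary values. Thus $|v_2|\lesssim\varepsilon^{-h}$ on compact subsets of $\Omega$, and

$$f:=\lambda e^{-\lambda H}v_2=O(\lambda^3)\quad\text{locally uniformly in }\Omega.\tag{21}$$

*Step 2: boundary amplitudes.* Put $\tau=\lambda\operatorname{Im}H$. Put $y=\lambda h$ for $\Sigma_0$ and $y=\lambda(1-h)$ for $\Sigma_1$. A bounded sequence $g_\lambda$ in $L^\infty(\Omega)$ has, along a subsequence, a two-scale limit $g\in L^\infty(\Sigma_i\times(0,\infty)\times\mathbb T)$. This means that

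$$\lambda\int_\Omega g_\lambda\,\phi(z)\Upsilon(y,\tau)\ \to\ \int_{\Sigma_i}\frac{\phi}{|H'|}\,\frac1{2\pi}\int_0^\infty\!\!\int_{\mathbb T}g\,\Upsilon\,d\tau\,dy\,|dz|\tag{22}$$

for $\phi\in C(\overline\Omega)$ and continuous $\Upsilon=O(e^{-y})$. Near compact subarcs this is two-scale compactness [1] in the coordinate $H$. By (6), a $\delta$-neighbourhood of $E$ contributes $O(\delta)$, and the contribution of large $y$ is uniformly small.

We apply this to $e'$. The convex constraint $|e'|\le W$ passes to the limit. The test functions in (22) have $L^2$-norm $O(\lambda^{1/2})$, so $e$ and $e'$ give the same limits.

On $\Sigma_0$, let $g$ be the limit of $\gamma_{\bar z\bar z}$ divided by $p\overline{H'}$. Its values lie in $(WK^{1/4}/\overline{H'})P_0$. Let $q=q_{-j}[a]$ with $j\ge1$, and put

$$\psi=\eta_\lambda-\psi_0,\qquad\eta_\lambda=\eta(\lambda(1-h)).$$

Here $\psi_0=0$ if $a$ has no pole. Otherwise $\psi_0\in C_c^\infty(\Omega)$ is real and equals $1$ near the compact set of poles. By (17), $\psi q$ is an admissible test function for (4). The equation for $q$ gives

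$$\operatorname{Re}\langle\mathcal R,\psi q\rangle=-\operatorname{Re}\int_\Omega Xq\,\bar\partial\psi.\tag{23}$$

On the left, the terms in which a derivative falls on $\psi$ are exponentially small. Since $\bar\partial q=-B\bar q$, the last two terms of $\mathcal R$ involve at most two derivatives of $q$. They contribute $O(\lambda)$, because $\int|e|\,e^{-\lambda h}=O(1/\lambda)$. Hence (17) and (22) yield

$$\lambda^{-2}\langle\mathcal R,\psi q\rangle\to\frac{j^3}2\int_{\Sigma_0}aH'^2|H'|\,M_j(g)\,|dz|.\tag{24}$$

Take $j\ge2$ and $a\in\mathcal A$. The right side of (23) is then $O(\lambda^2e^{(1-j)\lambda})$. So the real part of the integral in (24) vanishes for every $a\in\mathcal A$. Density of polynomials gives $M_j(g)=0$ a.e. on $\Sigma_0$. By (11), the function $\alpha:=M_1(g)$ satisfies $|\alpha|\le Wk_\vartheta$ on $\Sigma_0$.

On $\Sigma_1$, let $g$ be the limit of $\varepsilon X$ divided by $\vartheta H'^3$. Multiply the two equations in (4) by $\varepsilon$ and $\varepsilon/\lambda$, respectively. Test them as in (22), with smooth $\phi$ supported away from $E$ and $\Upsilon\in C_c^\infty((0,\infty)\times\mathbb T)$. The right sides tend to zero, since $\varepsilon\lambda^4\to0$.

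The first equation shows that the limit of $\varepsilon\chi_{z\bar z}$ vanishes. Hence $g$ takes its values in $W\beta K^{1/4}(\vartheta H'^3)^{-1}P_1$. The second shows that $g$ is a holomorphic function of $\sigma=e^{-y+i\tau}$. Being bounded, it extends to $\sigma=0$. Its odd part takes values in the same symmetric convex set. By Schwarz's lemma, $\alpha:=\partial_\sigma g|_{\sigma=0}$ satisfies $|\alpha|\le Wk_\vartheta$ on $\Sigma_1$.

Finally, $\bar\partial\eta_\lambda=-\frac\lambda2\eta'(y)\overline{H'}$. For $q=q_{-1}[a]$, (16) and (22) therefore give

$$-\lambda^{-2}\int_\Omega Xq\,\bar\partial\eta_\lambda\to\frac12\int_{\Sigma_1}aH'^2|H'|\,\alpha\,|dz|.\tag{25}$$

*Step 3: a Cauchy formula.* Let $a=A/(z-z_1)$ and $q=q_{-1}[a]$. In the sense of distributions,

$$\bar\partial q+B\bar q=\pi\big(Ae^{-\lambda H}(1+r)\big)(z_1)\,\delta_{z_1}.$$

Testing $\bar\partial\Psi_2=\bar B\bar\Psi_2$ with $\psi_0q$ gives

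$$\pi\operatorname{Re}\big(\Psi_2Ae^{-\lambda H}(1+r)\big)(z_1)=-\operatorname{Re}\int\Psi_2q\,\bar\partial\psi_0=-\operatorname{Re}\int Xq\,\bar\partial\psi_0+o(1).$$

The second equality holds because $q\bar\partial\psi_0\to0$ in $H_0^2$. By (23), the right side equals

$$-\operatorname{Re}\langle\mathcal R,\psi q\rangle-\operatorname{Re}\int Xq\,\bar\partial\eta_\lambda+o(1).$$

The estimates of Step 2 show that this is $O(\lambda^2)$, locally uniformly in $z_1$. Taking $A=Q$ and $A=iQ$, we see that $\lambda^{-2}e^{-\lambda H}\Psi_2$ is locally bounded. Now apply (24) and (25) to $A$ and to $iA$, and use (6) with $dz=i\nu|dz|$. For every $A\in\mathcal A$ and $z_1\in\Omega$ we obtain

$$\big(\lambda^{-2}e^{-\lambda H}\Psi_2A\big)(z_1)\to\frac1{2\pi i}\oint_{\partial\Omega}\frac{AH'^3\alpha}{z-z_1}\,dz.\tag{26}$$

*Step 4: return to the displacement.* The function $f$ in (21) solves

$$\bar\partial f=-Be^{-2i\lambda\operatorname{Im}H}\bar f.\tag{27}$$

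Let $M(z)$ be the maximum of $|f|$ on the disc of radius $R/\lambda$ about $z$, for a fixed $R\ge1$. After dilation by $\lambda$, the coefficient in (27) and its derivatives are $O(1/\lambda)$. Interior estimates show that $f$ differs from a holomorphic function by $o(1)M(z)$ in $C^3$ on the dilated disc of radius $R/2$. Cauchy's estimates then give

$$\lambda^{-l}|\nabla^lf(z)|\le\big(O(1/R)+o(1)\big)M(z)\qquad(1\le l\le3).$$

Together with (5) this yields, locally uniformly,

$$|e^{-\lambda H}\partial v_2-H'f|+|\lambda^{-2}e^{-\lambda H}\Psi_2-H'^3f|\le\big(O(1/R)+o(1)\big)M.\tag{28}$$

On a compact set containing no zero of $H'$, choose $R$ large. Step 3 and (28) give $|f|\le O(1)+\frac12M$ there. Starting from a smaller compact set, we may iterate this inequality a number of times proportional to $\lambda$. By (21), the remainder tends to zero. So $f$ is locally bounded away from the zeros of $H'$. By (V1) and the maximum principle, it is bounded near these zeros too.

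By (27), a subsequence of $f$ converges locally uniformly to a function $\hat A$. This function is holomorphic, since $e^{-2i\lambda\operatorname{Im}H}$ tends weakly to zero. Letting $R\to\infty$ in (28), we obtain locally uniformly

$$e^{-\lambda H}\partial v_2\to H'\hat A,\qquad\lambda^{-2}e^{-\lambda H}\Psi_2\to H'^3\hat A.\tag{29}$$

Take $A=(z-z_1)Qg$ in (26), with $g$ a polynomial. This gives $\oint gQH'^3\alpha\,dz=0$. Hence the bounded function $QH'^3\alpha$ is the boundary function of a bounded holomorphic function. By (26) with $A=Q$, that function is $QH'^3\hat A$. So $\hat A$ has boundary values $\alpha$, and $|\alpha|\le Wk_\vartheta$.

It follows that $|\hat A(z_0)|\le\Lambda(Wk_\vartheta)$. In case (A) this holds because $\hat A$ is bounded. In case (D), $QH'^3$ is a polynomial, so $\hat A$ becomes bounded after multiplication by a polynomial without zeros in the open disc. Jensen's inequality and (14) then apply.

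Finally, (3), (20) and (29) give

$$e^{-\lambda h_0}\ell_t(u)\to\big(2(F\cdot n)K^{-1/4}\operatorname{Re}(H'\hat A)\big)(z_0),$$

and this limit has modulus at most $Z$. $\square$

## 5 The Thin Limit

We first translate Theorem 1 into two statements about designs. Inserting multiples of the fields from (i) into (7) shows that every non-zero design satisfies

$$\operatorname{comp}_t\cdot\int W^2d\mu_t\ge\big(\tfrac12Z^2-o(1)\big)e^{2\lambda h_0}.\tag{30}$$

We claim that also

$$\min\Big\{\operatorname{comp}_t:\ \int W^2d\mu_t\le1\Big\}=\big(\tfrac12Z^2+o(1)\big)e^{2\lambda h_0}.\tag{31}$$

The designs in (31) form a convex weak\*-compact set. The functional in (7) is affine and weak\*-continuous in the design, and concave in $(u,\theta)$. So the minimum exists, and Fan's minimax theorem [12] allows us to exchange it with the supremum. Choosing the best material at each point, we find that the minimum equals $\frac12\sup\{\ell_t(u)^2:\ I(u,\theta)\le1\}$, where

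$$I(u,\theta)=\sup\Big\{\int m|e|^2dS:\ 0\le m\le\rho^+_t,\ \int W^2m\,dS\le1\Big\}.$$

Suppose that $I\le1$, and let $N=\{|e|>W\}$. Then $\rho_t^+\int_NW^2\,dS\le1$, since otherwise $m=1_N/\int_NW^2\,dS$ would give $I>1$. Hence $m=\rho_t^+1_N$ is admissible, and

$$\int_N|e|^2dS\le1/\rho_t^+=o(1/\lambda).$$

Theorem 1 (ii) applies with $e''=1_Ne$. Together with (30), this proves (31).

### 5.1 Simply connected shells

For a finite measure $\mu\ge0$ on $S$, let $\mu'$ be the density of its absolutely continuous part with respect to $\omega$. Define

$$\mathcal E(\mu)=\exp\Big(-\int\log\mu'\,d\omega\Big)\in(0,\infty].$$

Jensen's inequality gives

$$\mathcal E(\mu)\ge1/V\quad\text{if }\mu(S)\le V,\qquad\text{with equality only for }\mu=V\omega.\tag{32}$$

Convergence of measures is understood in the weak\* sense on the compact surface $S$.

**Theorem 2.** *Assume (D) and (8), and let $\mu\geq0$ be a finite measure on $S$.*

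*(i) All designs with $\mu_t\to\mu$ satisfy $\liminf\operatorname{comp}_t/c_t\ge\mathcal E(\mu)$.*

*(ii) There are designs with $\mu_t\to\mu$ and $\operatorname{comp}_t/c_t\to\mathcal E(\mu)$.*

*Proof.* Choose $\lambda$ by $\varepsilon\lambda^2e^\lambda=1$. By (14) and (15),

$$\tfrac12Z^2e^{2\lambda h_0}=(1+o(1))\,c_t\exp\int\log W^2d\omega.$$

(i) Take $W^2=e^\phi$ in (30). This gives

$$\liminf\frac{\operatorname{comp}_t}{c_t}\ge\sup_{\phi\in C(S)}\frac{\exp\int\phi\,d\omega}{\int e^\phi d\mu}.$$

The right side equals $\mathcal E(\mu)$ by the Donsker–Varadhan formula for relative entropy [10, Lemma 1.4.3].

(ii) First let $\mu=W^{-2}\omega$ with $W$ positive and continuous. The minimizers in (31) satisfy $\operatorname{comp}_t/c_t\to\mathcal E(\mu)$. Any limit $\mu^*$ of their distributions has $\int W^2d\mu^*\le1$. By (i) it also has $\mathcal E(\mu^*)\le\mathcal E(\mu)$, which means $\mathcal E(W^2\mu^*)\le1$. So (32) gives $\mu^*=\mu$.

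For general $\mu$, convolve its boundary part with the Poisson kernel and add a small multiple of $\omega$. This gives approximations with positive continuous densities, and by Jensen's inequality it does not increase $\mathcal E$. Apply the first case with the bound $\rho_t^+/2$. Approximate the interior part of $\mu$ by bounded densities, and add a fixed material from $\mathcal K$ with these densities. Adding material does not increase the compliance. A diagonal argument and (i) finish the proof. $\square$

**Theorem 3.** *Assume (D) and (8). Then*

$$\min\{\operatorname{comp}_t:\ \mu_t(S)\le V\}=(1+o(1))\,c_t/V.$$

*The material distributions of optimal designs converge to $V\omega$, for every cone $\mathcal K$ as in Section 3. The same holds for designs that are optimal up to a factor $1+o(1)$.*

*Proof.* The first statement is (31) with $W^2=1/V$. By Theorem 2 (i), every limit $\mu$ of the distributions satisfies $\mathcal E(\mu)\le1/V$. Now apply (32). $\square$

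In particular, the fraction $h_0$ of the material ends up on the free edge and the rest on the clamped edge.

The order of growth of $\rho_t^+$ in (8) cannot be lowered. For fixed $A$, the fields constructed for Theorem 1 (i) satisfy $\int|e|^2dS\lesssim1/\lambda$, by (6). So a design with density at most $\rho$ has $\operatorname{comp}_t\gtrsim c_t|\log t|/\rho$. A homogeneous shell is therefore worse than the optimal one by a factor of order at least $|\log t|$.

### 5.2 Annular shells

**Theorem 4.** *Assume (A) and (8). There is a continuous, non-constant, $L$-periodic function $\Theta$ with maximum $1$ such that*

$$\min\{\operatorname{comp}_t:\ \mu_t(S)\le V\}=\frac{c_t}V\Big(\Theta\big(\log(\varepsilon\log^2\varepsilon)\big)+o(1)\Big).$$

*Every limit point of optimal material distributions has the form $V(\omega+s\,\partial_\nu h\,|dz|)$ with $s\in\mathbb R$. However the optimal designs are selected, their distributions do not converge as $t\to0$.*

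*Proof.* Define

$$\Theta(\log\vartheta)=\Lambda(k_\vartheta)^2\exp\Big(-2\int\log k_\vartheta\,d\omega\Big).$$

This function is continuous, and multiplication of $A$ by $z$ in (13) shows that it has period $L$. Subharmonicity gives $\Theta\le1$. Equality holds exactly when the harmonic extension of $\log k_\vartheta$ is $\log|A|$ for a single-valued holomorphic $A$. This means that its conjugate period lies in $2\pi\mathbb Z$. The period is an affine function of $\log\vartheta$ with slope $\pm2\pi/L$. So $\Theta=1$ on exactly one coset of $L\mathbb Z$.

Choose $\lambda\in L\mathbb N$ so that $\varepsilon\lambda^2e^\lambda$ stays in a compact subset of $(0,\infty)$. Modulo $L$, its logarithm equals $\log(\varepsilon\log^2\varepsilon)+o(1)$. Applying (31) with $W^2=1/V$ along convergent subsequences proves the asymptotic formula.

Next, let optimal distributions converge to $V\mu$ along a sequence satisfying (16). Then (30) and (31) give

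$$\Lambda(Wk_\vartheta)^2\le\Lambda(k_\vartheta)^2\int W^2d\mu\qquad\text{for all positive }W\in C(\overline\Omega).\tag{33}$$

The left side depends only on the boundary values of $W$, so $\mu$ is a probability measure on $\partial\Omega$. Take $W=|e^{sg}|$ with $g$ a Laurent polynomial, for which $\Lambda(Wk_\vartheta)=W(z_0)\Lambda(k_\vartheta)$. Differentiating at $s=0$ gives $\int\operatorname{Re}g\,d(\mu-\omega)=0$. Comparison of Fourier coefficients shows that $\mu-\omega$ is uniform on each circle and has total mass zero. It is therefore a multiple of $\partial_\nu h\,|dz|$.

Suppose finally that the distributions converged to $V\mu$ as $t\to0$. Every $\vartheta>0$ occurs in (16) along some sequence, so (33) would hold for all $\vartheta$ with the same $\mu$. Take $W=1$ on $\Sigma_0$ and $W=e^{-s}$ on $\Sigma_1$. Then $l(x)=\log\Lambda(k_{\exp x})$ satisfies

$$l(x+s)-l(x)\le-\mu(\Sigma_1)\,s+O(s^2),$$

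uniformly in $x$ and for both signs of $s$. Hence $l$ is affine, and so is $\log\Theta$. This is impossible for a non-constant periodic function. $\square$

### 5.3 Examples

**Example 1.** Consider the unit hemisphere, clamped along half of its equator and loaded by a normal force at the pole. Let $\mathcal K$ contain all materials. Stereographic projection gives $K=1$, $\beta=1$ on the boundary, $|H'|=2/(\pi|1-z^2|)$ and $h_0=\frac12$. The norm $\|\cdot\|$ is the Frobenius norm, and $P_0=P_1$ is the disc of radius $1/(2\sqrt2)$. Hence $\exp\int\log k_1\,d\omega=\pi^2/8$, and Theorem 3 gives

$$\min\operatorname{comp}_t\sim\frac{\sqrt3\,\pi^2}{4}\,\frac{|F|^2}{V\,t\log^2t}.$$

In the limit, the material is spread uniformly over the entire equator. If the load is moved away from the pole, the uniform density is replaced by the Poisson kernel in stereographic coordinates.

**Example 2.** Consider a spherical dome that is clamped along its base and has a circular opening with a free edge. Theorem 4 applies to every interior load point. The fraction of the optimal material near the opening has no limit as $t\to0$, because it determines the parameter $s$ in that theorem. This is a counterpart in optimal design of the fluctuations observed for a fixed material in [2].

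The boundary layers in Section 4 have width of order $1/|\log t|$, so the limits should be expected to set in slowly. We prove no rate of convergence.

## A Proof of Lemma 1 and 2

*Proof of Lemma 1.* Extend $B$ smoothly. Let $\Omega'$ be a slightly larger disc or annulus on which $A$ is holomorphic, slit along the outward rays from $E$. Let $\mathcal C$ be the Cauchy transform over $\Omega'$. It satisfies $\bar\partial\mathcal Cg=g$ and is compact from $L^3(\Omega')$ to $C(\overline{\Omega'})$. Define

$$\mathcal Tr=-\mathcal C\Big(B\,\frac{\bar a}{a}\,e^{-2ij\lambda\operatorname{Im}H}\,\bar r\Big).$$

The function $q$ solves the required equation if $r=\mathcal T(1+r)$.

Since $H'\neq0$ a.e., the exponential tends weakly to zero. Thus $\mathcal Tr\to0$ in $C(\overline{\Omega'})$, uniformly for $r$ in a compact set. The convergence is also uniform in $z_1$, because $\bar a/a$ ranges over a compact subset of $L^3$. All the operators $\mathcal T$ map the unit ball into one compact set, so $\|\mathcal T^2\|\to0$. Hence

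$$r=(1+\mathcal T)(1-\mathcal T^2)^{-1}\mathcal T1$$

exists for large $\lambda$ and tends to zero. By elliptic regularity, $q$ is smooth in $\Omega'$ away from the pole.

The difference $\tilde q=q-ae^{j\lambda H}$ satisfies

$$\bar\partial\tilde q+B\bar{\tilde q}=-B\,\overline{ae^{j\lambda H}}.$$

For $z\in\overline\Omega\setminus E$, the disc of radius $\delta=d(z)/\lambda$ about $z$ lies in $\Omega'$. We have $|\nabla^lH|\lesssim d^{-l}$ for $l\ge1$. So on this disc $|\tilde q|\lesssim\|r\|_\infty\, d(z)^4e^{j\lambda h(z)}$, and the derivatives of order $l$ of the right side are $O(\delta^{-l}d(z)^4e^{j\lambda h(z)})$. Rescaled interior estimates give

$$\delta^l|\nabla^l\tilde q(z)|\lesssim(\|r\|_\infty+\delta)\,d(z)^4e^{j\lambda h(z)},$$

which is (17). $\square$

*Proof of Lemma 2.* Choose $g$ admissible in (11) with $|M_1(g)|>|\alpha|$, and choose a measurable $G$ with $(g,G)\in\mathcal B$. Replace this pair by its odd part under $\tau\mapsto\tau+\pi$, and then by a Fejér mean of high order in $\tau$. All the stated properties persist. Now $g=\sum g_j(y)e^{ij\tau}$ is a finite sum over odd $j$. Put

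$$Y=2\sum_je^{ij\tau}\int_0^ye^{j(y-y')}g_j(y')\,dy'.$$

Then $\partial_{\bar\xi}Y=g$, and $Y=0$ at $y=0$. The difference $Y-M_1(g)e^\xi$ is bounded. For the modes $j<0$ this is immediate. For $j\ge1$, the definition of $M_1$ and the conditions $M_j(g)=0$ turn the corresponding term into $-2e^{ij\tau}\int_y^\infty e^{j(y-y')}g_j\,dy'$.

Multiply $Y-M_1(g)e^\xi$ and $G$ by $1-\eta(y/R)$, leaving the term $M_1(g)e^\xi$ unchanged. Then $(\partial_{\bar\xi}Y,G)\in(1+O(1/R))\mathcal B$, and both functions have the required form for large $y$. Extend them by zero to $y<0$, shift them slightly towards positive $y$, and mollify. The inclusion persists, and the coefficient of $e^\xi$ changes by a factor arbitrarily close to $1$.

Finally, translate in $\tau$ and multiply by a real factor close to $|\alpha|/|M_1(g)|<1$, so that this coefficient becomes $\alpha$. For large $R$, the values of $(\partial_{\bar\xi}Y,G)$ then lie in a compact subset of $\operatorname{int}\mathcal B$. $\square$

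## References

[1] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23:1482–1518, 1992.

[2] K. J. Bathe, D. Chapelle, and P. S. Lee. A shell problem 'highly sensitive' to thickness changes. *Int. J. Numer. Meth. Engng*, 57:1039–1052, 2003.

[3] M. P. Bendsøe and A. R. Díaz. Optimization of material properties for Mindlin plate design. *Structural Optimization*, 6:268–270, 1993.

[4] M. P. Bendsøe, J. M. Guedes, R. B. Haber, P. Pedersen, and J. E. Taylor. An analytical model to predict optimal material properties in the context of optimal structural design. *J. Appl. Mech.*, 61:930–937, 1994.

[5] M. Bernadou, P. G. Ciarlet, and B. Miara. Existence theorems for two-dimensional linear shell theories. *J. Elasticity*, 34:111–138, 1994.

[6] K. Bołbotowski and T. Lewiński. Setting the Free Material Design problem through the methods of optimal mass distribution. arXiv:2004.11084, 2020.

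[7] G. Bouchitté and G. Buttazzo. Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*, 3:139–168, 2001.

[8] G. Bouchitté and I. Fragalà. Optimal design of thin plates by a dimension reduction for linear constrained problems. *SIAM J. Control Optim.*, 46:1664–1682, 2007.

[9] A. L. Bukhgeim. Recovering a potential from Cauchy data in the two-dimensional case. *J. Inverse Ill-Posed Probl.*, 16:19–33, 2008.

[10] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York, 1997.

[11] Yu. V. Egorov, N. Meunier, and E. Sanchez-Palencia. Rigorous and heuristic treatment of sensitive singular perturbations arising in elliptic shells. arXiv:0910.2086, 2009.

[12] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

[13] S. Gaile. Free Material Optimization for Plates and Shells: the Single Load Case. PLATO-N Public Report PU-R-4-2008, 2008.

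[14] S. Gaile, G. Leugering, and M. Stingl. Free material optimization for plates and shells. In *Proceedings of the 23rd IFIP TC 7 Conference on System Modelling and Optimization*, pages 239–250. Springer, 2009.

[15] P. Hornung, M. Rumpf, and S. Simon. On material optimisation for nonlinearly elastic plates and shells. *ESAIM Control Optim. Calc. Var.*, 26:82, 2020.

[16] T. Lewiński and J. J. Telega. Optimal design of membrane shells. Homogenization-based relaxation of the two-phase layout problem. *J. Theor. Appl. Mech.*, 41:545–560, 2003.

[17] J. Pitkäranta and E. Sanchez-Palencia. On the asymptotic behaviour of sensitive shells with small thickness. *C. R. Acad. Sci. Paris, Sér. IIb*, 325:127–134, 1997.

[18] I. N. Vekua. *Generalized Analytic Functions*. Pergamon Press, Oxford, 1962.

[19] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.*, 3:127–232, 1969.
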